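# A Short Proof of the Task Similarity Bounds in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitask learning each task borrows data from the others, and task similarity determines how much it can safely borrow. Shui et al. (2019) quantified this with two generalization bounds, one for the $\mathcal H$-divergence and one for the Wasserstein distance. Each of their proofs relies on a convergence theorem for the chosen distance. We show that no such theorem is needed. One short argument, using only Hoeffding's inequality and Sauer's lemma, gives both bounds with smaller constants. We also show that the printed statements need two small corrections when the sample sizes are very unequal.

## 1 Introduction

A learner with several related tasks can train each predictor on a weighted mixture of all the samples. Shui et al. [2019, Theorems 1 and 2] bound the resulting average risk by the weighted training loss, the distances between the samples, and some complexity terms.

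Their proofs transfer risk between tasks, replace true distances by empirical ones, and replace true risks by empirical ones. The middle step needs the most machinery. For the $\mathcal H$-divergence, it uses uniform convergence over the disagreement sets of $\mathcal H$. For the Wasserstein distance, it uses convergence rates of empirical measures, which rest on covering numbers and multiscale transport. A union bound over pairs of tasks follows in both cases.

This step, however, only needs the empirical distance to be *not too small*. The distance is a supremum, so one test function, chosen before sampling, bounds it from below. A single application of Hoeffding's inequality then handles all pairs of tasks together. The Wasserstein bound becomes a deterministic consequence of the $\mathcal H$-divergence bound. One uniform estimate remains, for the risk, and we prove it in full.

We obtain both theorems exactly as printed whenever the sample sizes are not too unequal. In general the printed statements are false (Proposition 3). The first has a minimum where its proof supports a maximum, and the second omits a diameter normalization assumed by a result it cites. With these corrections, we prove both for all sample sizes.

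## 2 Related Work

**Multitask learning bounds.** The three-step plan and the transfer inequality come from Ben-David et al. [2010]; see also Mansour et al. [2009]. Pentina and Lampert [2017] and Shui et al. [2019] follow this plan, and control each pairwise divergence by a two-sample VC bound going back to Kifer et al. [2004]. For the Wasserstein distance, Shui et al. combine a Lipschitz comparison [Redko et al., 2017; Shen et al., 2018] with the rates of Weed and Bach [2019]. A journal version is Zhou et al. [2021]. The most recent treatment we know, Xu et al. [2026], gives a multiclass variant that is uniform in the coefficients, and it still uses Wasserstein convergence rates. Our proof keeps the plan and removes these convergence results.

**One-sided estimates and symmetrization.** The devices we use are known. Papp and Sherlock [2022] discuss the upward bias of empirical Wasserstein distances. Zhang et al. [2026, Proposition 3.1] combine this bias with bounded differences to get a dimension-free one-sided bound for one pair of distributions. That is the closest result we know to our Step 2. Fixing a population optimizer to get a one-sided bound is standard in risk minimization; see Wu and Yang [2026]. Our Step 3 is the symmetrization of Vapnik and Chervonenkis [1971], combined with the usual exponential-moment bound for a finite maximum [Devroye and Lugosi, 2001]. Thresholding real-valued functions is also classical [Vapnik, 1998]. Our contribution is the resulting simpler proof of the multitask bounds, the sharper constants, and the counterexample.

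## 3 Preliminaries

Task $t\in\{1,\dots,T\}$ has a distribution $\mathcal D_t$ on $\mathcal X$ and a labelling function $f_t:\mathcal X\to[0,1]$. We draw $m_t$ points from $\mathcal D_t$ and write $\hat{\mathcal D}_t$ for their empirical distribution. All $m=\sum_t m_t$ points are independent. Put $m_{\min}=\min_t m_t$.

Hypotheses $h\in\mathcal H$ map $\mathcal X$ to $[0,1]$. Writing $Pg=\int g\,dP$, define

$$
R_t(h)=\mathcal D_t|h-f_t|,\qquad \hat R_t(h)=\hat{\mathcal D}_t|h-f_t|,\qquad \lambda_{t,i}=\inf_{h\in\mathcal H}\{R_t(h)+R_i(h)\}.
$$

For $\{0,1\}$-valued functions the loss is the zero-one loss. For $\alpha$ in the probability simplex $\Delta^T$, let $R_\alpha=\sum_i\alpha_iR_i$ and $\hat R_\alpha=\sum_i\alpha_i\hat R_i$. As usual, all functions and suprema are assumed measurable.

Let $d$ be the pseudo-dimension of $\mathcal H$, that is, the VC dimension of the sets $\{(x,u):h(x)>u\}$. For a binary class it equals the VC dimension. We take $1\le d\le2m$, the range in which $(2em/d)^d$ is a valid growth bound.

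Fix $\delta\in(0,1)$ and coefficients $\alpha_1,\dots,\alpha_T\in\Delta^T$. Define a norm on $\mathbb R^T$ and two constants by

$$
\|v\|_*=\sqrt{\sum_i\frac{v_i^2}{m_i}},\qquad L=d\log\frac{2em}{d}+\log\frac{16T}{\delta},\qquad C_1=2\sqrt{\frac{2L}{m}}.
$$

With $\beta_i=m_i/m$, the coefficient regularization term of Shui et al. is

$$
\Omega=C_1\sum_{t}\sqrt{\sum_i\frac{\alpha_{t,i}^2}{\beta_i}}=\sqrt{8L}\,\sum_t\|\alpha_t\|_* .
$$

## 4 Similarity Measures

**$\mathcal H$-divergence.** Let $\mathcal F=\{\pm|h-h'|:h,h'\in\mathcal H\}$. Then

$$
d_{\mathcal H}(P,Q)=\sup_{\phi\in\mathcal F}\,(P\phi-Q\phi).
$$

We write $b=\sup_{\phi\in\mathcal F}(\sup\phi-\inf\phi)$, so that $b\le1$.

**Wasserstein distance.** For Euclidean inputs, $W_1(P,Q)$ is the infimum of $\int\|x-y\|_2\,d\pi$ over couplings $\pi$ of $P$ and $Q$. If every $h\in\mathcal H$ is $K$-Lipschitz, then $\phi(x)-\phi(y)\le2K\|x-y\|_2$ for every $\phi\in\mathcal F$. Integrating this against a coupling, or maximizing over $x$ and $y$, gives

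$$
d_{\mathcal H}(P,Q)\le2K\,W_1(P,Q),\qquad b\le2K\operatorname{diam}\mathcal X. \tag{1}
$$

## 5 Theoretical Guarantees

Every bound below says that, with probability at least $1-\delta$, all $h_1,\dots,h_T\in\mathcal H$ satisfy

$$
\frac1T\sum_tR_t(h_t)\le
\underbrace{\frac1T\sum_t\hat R_{\alpha_t}(h_t)}_{\text{training loss}}
+\underbrace{\frac1T\sum_{t,i}\alpha_{t,i}\,d_{\mathcal H}(\hat{\mathcal D}_t,\hat{\mathcal D}_i)}_{\text{distance between samples}}
+\underbrace{\frac1T\sum_{t,i}\alpha_{t,i}\lambda_{t,i}}_{\text{best joint risk}}
+\ \varepsilon. \tag{2}
$$

**Theorem 1.** *Bound (2) holds with*

$$
\varepsilon=\frac{3}{4T}\,\Omega+C_0,\qquad C_0=\frac bT\sqrt{\frac{\log(2/\delta)}{2}\sum_t\frac1{m_t}}.
$$

The two parts of $\varepsilon$ compare with the original ones as follows.

- The regularization term has the factor $3/(4T)$ in place of $1$.
- The constant $C_0$ involves neither $d$ nor the dimension of $\mathcal X$. The empirical distances can still greatly exceed the true ones, but that excess already appears in (2) and is not charged a second time.

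The two theorems of Shui et al. follow by comparing constants.

**Theorem 2 (the bounds of Shui et al.).**

*(a) Bound (2) holds with $\varepsilon=\Omega+C_2$, where*

$$
C_2=\max_{i,j}\,c(\min\{m_i,m_j\}),\qquad c(n)=2\sqrt{\frac{2d\log(2n)+\log(32T/\delta)}{n}}.
$$

*(b) Suppose that every $h\in\mathcal H$ is $K$-Lipschitz and $\operatorname{diam}\mathcal X\le1$. Then (2) holds with $2KW_1$ in place of $d_{\mathcal H}$ and with $\varepsilon=\Omega+C_2$, where*

$$
C_2=\frac{2K}{T}\sum_{t,i}\Big[\mu_tm_t^{-1/s}+\mu_im_i^{-1/s}+\sqrt{\log(2T/\delta)}\,\big(m_t^{-1/2}+m_i^{-1/2}\big)\Big].
$$

*Here $s>0$ and $\mu_t\ge0$ are arbitrary. In particular, all $\mu_t$ may be zero.*

*(c) If $m/(Tm_{\min})\le(4T-3)^2$, then (a) and (b) hold with $C_2=0$ and without any assumption on the diameter.*

Part (c) implies both printed theorems under its condition, which includes equal sample sizes. Parts (a) and (b) each differ from the printed version in one place. Shui et al. have $\min_{i,j}$ in (a), although their proof bounds a weighted average of these terms and so supports only the maximum. In (b) they omit the unit-diameter condition, which is Assumption 2 of Weed and Bach [2019]. Some correction is unavoidable in both places.

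**Proposition 3.** *Part (a) is false with $\min_{i,j}$ in place of $\max_{i,j}$. Without the diameter condition, part (b) fails on a fixed collection of tasks for every choice of constants $s,\mu_t$.*

## 6 Conclusion

The task similarity bounds need uniform convergence only for the risks. For the distances, fixed test functions and one scalar concentration inequality suffice. This gives a single proof for both similarity measures and removes the Wasserstein convergence rates from the statement.

## Proof of Theorem 1

### Theoretical tools

We use two classical facts.

**Hoeffding's inequality** [Hoeffding, 1963]. Let $Z$ be a sum of independent variables, the $j$-th of which lies in an interval of length $c_j$. For $p\in(0,1)$, with probability at least $1-p$,

$$
\mathbb EZ-Z\le\sqrt{\tfrac12\log(1/p)\textstyle\sum_jc_j^2}.
$$

**Sauer's lemma** [Sauer, 1972]. If $1\le d\le n$, a family of sets of VC dimension at most $d$ cuts out at most $(en/d)^d$ subsets of any set of at most $n$ points.

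### Step 1: Transfer between tasks

For $h,h'\in\mathcal H$, the triangle inequality and the definition of $d_{\mathcal H}$ give

$$
R_t(h)-R_t(h')\le\mathcal D_t|h-h'|\le\mathcal D_i|h-h'|+d_{\mathcal H}(\mathcal D_t,\mathcal D_i)\le R_i(h)+R_i(h')+d_{\mathcal H}(\mathcal D_t,\mathcal D_i).
$$

Move $R_t(h')$ to the right and take the infimum over $h'$. Then put $h=h_t$ and sum with weights $\alpha_{t,i}/T$:

$$
\frac1T\sum_tR_t(h_t)\le\frac1T\sum_tR_{\alpha_t}(h_t)+A+\frac1T\sum_{t,i}\alpha_{t,i}\lambda_{t,i},
\qquad A=\frac1T\sum_{t,i}\alpha_{t,i}\,d_{\mathcal H}(\mathcal D_t,\mathcal D_i). \tag{3}
$$

### Step 2: From expected to empirical divergence

Let $\hat A$ be the distance term in (2), and let $\eta>0$. Before sampling, choose $\phi_{t,i}\in\mathcal F$ with $(\mathcal D_t-\mathcal D_i)\phi_{t,i}\ge d_{\mathcal H}(\mathcal D_t,\mathcal D_i)-\eta$. Then

$$
Z=\frac1T\sum_{t,i}\alpha_{t,i}\,(\hat{\mathcal D}_t-\hat{\mathcal D}_i)\phi_{t,i}
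\qquad\text{satisfies}\qquad Z\le\hat A,\quad \mathbb EZ\ge A-\eta.
$$

The variable $Z$ is a sum of independent terms, one for each sample point. A point $x$ of task $k$ contributes

$$
\frac1{Tm_k}\Big(\sum_i\alpha_{k,i}\phi_{k,i}(x)-\sum_t\alpha_{t,k}\phi_{t,k}(x)\Big).
$$

This lies in an interval of length $bv_k/(Tm_k)$, where $v=\mathbf 1+\sum_t\alpha_t$ and $\mathbf 1=(1,\dots,1)$. The squared lengths sum to $(b\|v\|_*/T)^2$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$
A-\hat A-\eta\ \le\ \frac bT\,\|v\|_*\sqrt{\tfrac12\log(2/\delta)}\ \le\ C_0+\frac{\Omega}{4T}. \tag{4}
$$

The last inequality uses $\|v\|_*\le\|\mathbf 1\|_*+\sum_t\|\alpha_t\|_*$, together with $b\le1$ and $\log(2/\delta)\le L$. The events (4) decrease as $\eta\downarrow0$, so the same probability bound holds with $\eta=0$.

### Step 3: From expected to empirical risk

Fix $\alpha\in\Delta^T$ and put $\Phi=\sup_h\big(R_\alpha(h)-\hat R_\alpha(h)\big)$. List the sample as $x_1,\dots,x_m$ and let $k(j)$ be the task of $x_j$. The weights $w_j=\alpha_{k(j)}/m_{k(j)}$ satisfy $\sum_jw_j^2=\|\alpha\|_*^2$.

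Independently draw a copy $x'$ of the sample, a uniform threshold $u\in[0,1]$, and uniform signs $\sigma_1,\dots,\sigma_m$. Define

$$
g_{j,h}(z)=\big|\mathbb I\{h(z)>u\}-\mathbb I\{f_{k(j)}(z)>u\}\big|,\qquad
\xi_j(h)=g_{j,h}(x'_j)-g_{j,h}(x_j)\in\{-1,0,1\}.
$$

Since $\mathbb E_u\,g_{j,h}=|h-f_{k(j)}|$, we have $R_\alpha(h)-\hat R_\alpha(h)=\mathbb E_{x',u}\sum_jw_j\xi_j(h)$. Hence, for $\theta>0$,

$$
\mathbb E\,e^{\theta\Phi}
\ \le\ \mathbb E\sup_h e^{\theta\sum_jw_j\xi_j(h)}
\ =\ \mathbb E\sup_h e^{\theta\sum_j\sigma_jw_j\xi_j(h)}
\ \le\ \Big(\frac{2em}{d}\Big)^{d}e^{\theta^2\|\alpha\|_*^2/2}.
$$

The first inequality is Jensen's. The equality holds because exchanging $x_j$ and $x'_j$ preserves the joint law and negates $\xi_j(h)$ for every $h$.

For the last inequality, condition on $x,x',u$. The vector $\xi(h)$ is determined by which of the $2m$ points lie in $\{h>u\}$. These sets have VC dimension at most $d$, so by Sauer's lemma $\xi(h)$ takes at most $(2em/d)^d$ values. Bound the supremum by the sum over these values. Each term has expectation $\prod_j\cosh(\theta w_j\xi_j)\le e^{\theta^2\|\alpha\|_*^2/2}$ over the signs.

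Markov's inequality with $\theta=\sqrt{2L}/\|\alpha\|_*$ now gives

$$
\mathbb P\big(\Phi>\sqrt{2L}\,\|\alpha\|_*\big)\le(2em/d)^d\,e^{-L}=\frac{\delta}{16T}.
$$

Apply this to $\alpha_1,\dots,\alpha_T$. With probability at least $1-\delta/16$, all $h_1,\dots,h_T$ satisfy

$$
\frac1T\sum_tR_{\alpha_t}(h_t)\le\frac1T\sum_t\hat R_{\alpha_t}(h_t)+\frac{\Omega}{2T}. \tag{5}
$$

Substituting (4) and (5) into (3) proves the theorem. ∎

## Proof of Theorem 2

By (1), we may replace $d_{\mathcal H}$ by $2KW_1$ in Theorem 1 when the hypotheses are $K$-Lipschitz. It remains to compare constants, using

$$
C_0\le b\sqrt{\frac{\log(2/\delta)}{2Tm_{\min}}}. \tag{6}
$$

(a) Since $b\le1$, we have $C_0\le c(m_{\min})/\sqrt{8T}\le C_2/\sqrt{8T}$.

(b) Here $b\le2K$ by (1), so $C_0\le4K\sqrt{\log(2T/\delta)/m_{\min}}\le C_2$.

(c) Put $\rho=m/(Tm_{\min})$. Cauchy–Schwarz gives $\|\alpha_t\|_*\ge m^{-1/2}$, so $\Omega\ge T\sqrt{8L/m}$. By (6), $C_0\le\sqrt{\rho L/(2m)}\le\sqrt\rho\,\Omega/(4T)$. The error in Theorem 1 is therefore at most $(3+\sqrt\rho)\,\Omega/(4T)\le\Omega$. ∎

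**Remark.** Parts (a) and (b) also hold under each of the following readings of the original statements.

- *Labels in $\{-1,1\}$.* Shui et al. intend the zero-one loss, but taking $|h-f|$ literally doubles all risks and divergences. The error becomes $3\Omega/(2T)+2C_0$, which is at most $\Omega+C_2$ in (a) when $T\ge2$. When $T=1$, we have $A=\hat A=0$, and twice the error in (5) is $\Omega$.

- *Real labels outside $[0,1]$.* Clipping $f_t$ to $[0,1]$ lowers $R_t$ by a constant $a_t\ge0$, lowers $\lambda_{t,i}$ by $a_t+a_i$, and does not raise any empirical risk. The bound for the clipped labels therefore implies the bound for the original ones.

- *The range $d>2m$.* Here $C_1$ need not be real. When it is, (a) is trivial because $C_2>2$. So is (b), if its unspecified constants are chosen with $\mu_t\ge d^{1/s}/K$.

- *Coefficients chosen from the data.* Shui et al. fix the coefficients, whereas Xu et al. [2026] obtain uniformity in their variant. To obtain it here for $T\ge2$, apply Theorem 1 with $\delta/T^T$ at each of the $T^T$ vertices of $(\Delta^T)^T$. By (6) and $L+T\log T\le(T+1)L$, the error at every vertex is at most
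$$
\frac{3\sqrt{8(T+1)L}}{4T}\sum_{t,i}\frac{\alpha_{t,i}}{\sqrt{m_i}}+b\sqrt{\frac{\log(2T/\delta)}{2m_{\min}}}.
$$
With this error, (2) is affine in the coefficients, so it extends to all of them. By Cauchy–Schwarz the first term is at most $\frac34\sqrt{1+1/T}\,\Omega\le\Omega$. The second is at most $C_2$ in both (a) and (b).

## Proof of Proposition 3

Take $T=3$, $\mathcal X=\{0,24\}$ and $\mathcal H=\{0,h\}$ with $h(x)=x/24$. This class is binary, with $d=1$ and $K=1/24$. Let every $f_t$ be zero, so that every $\lambda_{t,i}$ is zero. Let $\mathcal D_1$ be uniform, and let $\mathcal D_2$ and $\mathcal D_3$ be the point mass at $0$. Put

$$
\alpha_t=(0,1,0),\qquad m_1=n,\qquad m_2=m_3=n^2,\qquad \delta=2^{-n-1}.
$$

With probability $2^{-n}>\delta$, every sample point is $0$. Then all empirical risks and distances vanish, while the average risk of $h_1=h_2=h_3=h$ is $1/6$. A valid bound therefore needs $\Omega+C_2\ge1/6$.

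As $n\to\infty$, we have $L=O(n)$, so $\Omega=3\sqrt{8L}/n\to0$. In (a) with the minimum, $C_2\le c(n^2)\to0$. In (b), for any fixed $s$ and $\mu_t$, we have $C_2\to4K\sqrt{\log2}<1/6$. Both statements fail for large $n$. ∎
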